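# OPTIMALITY OF FULLY QUADRATIC TRUST-REGION ALGORITHMS AMONG DETERMINISTIC METHODS FOR SECOND ORDER CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constants, how many function values a deterministic algorithm needs to find an approximate second-order critical point. With $n\ge 9$ variables, an $L$-Lipschitz Hessian, an initial optimality gap $D$, and any sufficiently small tolerance $\epsilon$, the answer is $\Theta(n^2L^2D\epsilon^{-3})$. A trust-region method that builds a new fully quadratic model at every iteration attains this bound. Hence no deterministic way of reusing sample points or updating Hessians saves more than a constant factor in the worst case.

The lower bound assumes no relation between $n$ and $\epsilon$, and it holds even if nothing is required of the gradient. It also gives the optimal orders $nL^2D\epsilon^{-3}$ for gradient evaluations and $L^2D\epsilon^{-3}$ for Hessian evaluations. The proof is based on superharmonic functions.

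**Keywords:** Trust-region methods, derivative-free optimization, second-order criticality, worst-case complexity, lower bounds.

**AMS Subject Classification:** 90C30, 90C56, 90C60.

## 1. Introduction

Conn, Scheinberg, and Vicente [6] showed that derivative-free trust-region methods drive the measure

$$\sigma(x)=\max\{\|\nabla f(x)\|,\,-\lambda_{\min}(\nabla^2f(x))\}$$

to zero, provided that their models can be made *fully quadratic*. Such a model is expensive, since interpolation requires $(n+1)(n+2)/2$ function values. Their framework therefore does not insist on one at every iteration, and practical codes such as Powell's [14] replace sample points one at a time and carry curvature information forward. The hope is that the cost of learning the Hessian can be spread over many steps.

For first-order criticality this hope is justified. Under a Lipschitz Hessian, Doikov and Grapiglia [7] reach $\|\nabla f\|\le\epsilon$ with a leading cost of $O(n^{3/2}\epsilon^{-3/2})$ values by reusing Hessians. The method of Adil, Bullins, Sidford, and Zhang [1] needs $\tilde O(n^{1/3}\epsilon^{-3/2}+n)$ gradients.

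We prove that no such saving is possible for second-order criticality. The deterministic cost of reaching $\sigma(x)\le\epsilon$ is

$$\Theta\left(n^2L^2D\,\epsilon^{-3}\right)$$

function values, for all $n\ge9$ and all small $\epsilon$, with absolute constants. In the worst case, the price of a full quadratic model must be paid again for every decrease of order $\epsilon^3/L^2$. This remains true if a directional derivative of first or second order can be bought for the price of a function value.

The exponent three is familiar as an upper bound, both with derivatives [4, 12] and without them [9]. The earlier lower bounds known to us are of three kinds. Cartis, Gould, and Toint [4] showed that it is sharp for particular algorithms. Arjevani et al. [2] and Chen et al. [5] proved oracle lower bounds of order $\epsilon^{-3}$ using a chain of saddles. They need a dimension that grows with $1/\epsilon$, and their bounds contain no factor of $n$. Finally, Dragomir et al. [8] showed that a deterministic method needs order $n$ Hessian-vector products to leave one saddle. As far as we know, neither the product $n^2\epsilon^{-3}$ nor the optimality of $\epsilon^{-3}$ for $\sigma$ in a fixed dimension had been established.

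More is known for first-order criticality under a Lipschitz gradient. There are lower bounds of order $n\epsilon^{-2}$ on function values in high dimension [16], and the exponent two was recently proved optimal in fixed dimension [13, 18]. The fixed-dimensional constructions, in the tradition of Vavasis [15], hide the critical points at the end of a long valley. That approach is not available for curvature alone. If $f$ has oscillation $D$, then minimizing $f(x)+\frac\epsilon2\|x-z\|^2$ produces a point with $\lambda_{\min}(\nabla^2 f)\ge-\epsilon$ within distance $\sqrt{2D/\epsilon}$ of *any* point $z$.

We use a resisting oracle in the sense of Nemirovski and Yudin [11], but we do not build a valley. At each stage we lower the function everywhere except near the points already sampled. The increments are superharmonic, so their sum has no point of positive definite curvature. The neighborhoods left unchanged widen with their age. They must widen fast enough to keep the third derivative bounded, and slowly enough to accumulate negative curvature. Both requirements can be met when $n\ge9$. A separate construction, related in spirit to the chain of saddles in [2], supplies the factor $n^2$.

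Section 2 fixes the setting, and Section 3 gives the upper bound, which is a standard argument. Sections 4 and 5 contain the two constructions. They are combined in Section 6 to prove the main theorems. Section 7 shows that the restriction on the dimension cannot be removed.

## 2. The complexity framework

Let $\mathcal F$ be the class of functions $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz Hessian and $f(0)-\inf f\le D$. We seek a point $x$ such that

$$\|\nabla f(x)\|\le\epsilon_g,\qquad \lambda_{\min}(\nabla^2f(x))\ge-\epsilon, \tag{1}$$

where $\epsilon^2/L\le\epsilon_g\le+\infty$. The choice $\epsilon_g=\epsilon\le L$ gives $\sigma(x)\le\epsilon$, and the choice $\epsilon_g=\epsilon^2/L$ is that of [12]. Set

$$T=L^2D/\epsilon^3.$$

**Calls and algorithms.** A *scalar call* specifies a point $x$ and directions $v,w$, and asks for one of the numbers $f(x)$, $\partial_vf(x)$, or $\partial_v\partial_wf(x)$. A derivative-free method asks only for $f(x)$. A *local call* at $x$ returns $f(x)$ and all derivatives of $f$ that exist at $x$.

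An algorithm chooses each call as an arbitrary deterministic function of the parameters and the previous answers. In the lower bounds we regard the returned point as one more call, repeated forever. Thus, if the first $N$ calls are all made at points violating (1), the algorithm cannot solve the problem with fewer than $N$ calls.

We say that a scalar call *ignores* a smooth function $q$ if it returns zero on $q\varphi$ for every smooth $\varphi$. Sums and smooth multiples of ignored functions are ignored. So is any function vanishing near the point of the call.

**Notation.** Smooth means $C^\infty$. We write $|u|_j=\sup_x\|\nabla^ju(x)\|$, using the Euclidean operator norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use three elementary facts.

- The product and chain rules hold in these norms with constants independent of the dimension.
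- If the functions $u_i$ depend on disjoint groups of variables, then $\|\nabla\sum u_i\|^2=\sum\|\nabla u_i\|^2$, and $|\sum u_i|_j\le\max_i|u_i|_j$ for $j\ge2$.
- If $u\ge0$ on the whole space, then $\|\nabla u\|^2\le2|u|_2\,u$.

The hard functions will be built in normalized form and then rescaled.

**Lemma 2.1.** *Let $K,r\ge1$. Suppose that for every algorithm there is a smooth $\hat f$ such that*

$$|\hat f|_0\le CK,\qquad|\hat f|_3\le C\sqrt r,\qquad\lambda_{\min}(\nabla^2\hat f)\le-c\ \text{ at the first $N$ calls.} \tag{2}$$

*There is a constant $C_1$, depending only on $c$ and $C$, with the following property. If $C_1Kr\le T$, then for every algorithm there is a smooth $f\in\mathcal F$ with $\lambda_{\min}(\nabla^2f)<-\epsilon$ at the first $N$ calls.*

*Proof:* Put $\ell=2C\epsilon\sqrt r/(cL)$ and $f(x)=(2\epsilon\ell^2/c)\hat f(x/\ell)$. An algorithm applied to $f$ can be viewed as an algorithm applied to $\hat f$, and we choose $\hat f$ for the latter. Then $|f|_3\le L$, the smallest eigenvalue is at most $-2\epsilon$ at the calls, and $\sup f-\inf f\le16(C/c)^3Kr\epsilon^3/L^2$. ∎

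## 3. Derivative-free trust-region method (upper bound)

Given $x_k$ and a radius $\Delta$, put $\delta=\Delta/n$. Let

$$m_k(x_k+s)=f(x_k)+g_k^\top s+\tfrac12s^\top H_ks$$

interpolate $f$ at the $(n+1)(n+2)/2$ points $x_k$, $x_k\pm\delta e_i$, and $x_k+\delta(e_i+e_j)$, $i<j$. The entries of $g_k$ and $H_k$ are the usual difference quotients. The Taylor remainder bound $L\|s\|^3/6$ shows that their errors are at most $L\delta^2/6$ and $L\delta$, respectively. Hence

$$\|g_k-\nabla f(x_k)\|\le L\Delta^2/6,\qquad\|H_k-\nabla^2f(x_k)\|\le L\Delta. \tag{3}$$

It follows that the model is fully quadratic. On $B(x_k;\Delta)$ we have

$$|f-m_k|\le L\Delta^3,\quad\|\nabla f-\nabla m_k\|\le2L\Delta^2,\quad\|\nabla^2f-H_k\|\le2L\Delta. \tag{4}$$

**Algorithm 3.1 (Trust-region method with fixed radius).**

**Step 0 (initialization):** Set $\Delta=\epsilon/(6L)$, $x_0=0$, and $k=0$.

**Step 1 (model construction):** Build $m_k$ as above.

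**Step 2 (step calculation):** Minimize $m_k$ over $B(x_k;\Delta)$. This gives a step $s_k$ and a multiplier $\lambda_k\ge0$ with $(H_k+\lambda_kI)s_k=-g_k$, $H_k+\lambda_kI\succeq0$, and $\lambda_k(\Delta-\|s_k\|)=0$.

**Step 3 (termination test):** Set $x_{k+1}=x_k+s_k$. If $\lambda_k\le4L\Delta$, return $x_{k+1}$. Otherwise repeat from Step 1 with $k+1$ in place of $k$.

**Theorem 3.1.** *For every $f\in\mathcal F$, Algorithm 3.1 returns a point satisfying (1) after at most $216T+1$ iterations, each using $(n+1)(n+2)/2$ function values.*

*Proof:* The model decreases by $\frac12s_k^\top(H_k+\lambda_kI)s_k+\frac12\lambda_k\|s_k\|^2\ge\frac12\lambda_k\Delta^2$. If the test fails, (4) shows that $f$ decreases by at least $L\Delta^3=D/(216T)$. If it succeeds, (4) gives $\|\nabla f(x_{k+1})\|\le6L\Delta^2\le\epsilon_g$ and $\nabla^2f(x_{k+1})\succeq-6L\Delta I=-\epsilon I$. ∎

## 4. Hiding negative curvature from scalar calls

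In this section we construct a function that withstands $r$ successive groups of order $n^2$ scalar calls, for $r$ up to order $\sqrt n$. Functions of some of the coordinates are also regarded as functions on $\mathbb R^n$.

**One group of calls.** Fewer than order $p^2$ calls cannot determine a quadratic form in $p$ variables. We need a bounded version of this fact.

**Lemma 4.1.** *There is an absolute constant $\eta\in(0,1/16]$ with the following property. Given at most $p^2/8$ scalar calls and a group $u\in\mathbb R^p$ of coordinates, there is a smooth function $\Gamma(u)$, ignored by all these calls, such that $|\Gamma|_j\le C$ for $0\le j\le3$ and*

$$|\Gamma(u)|\le\eta\quad\Longrightarrow\quad\lambda_{\max}(\nabla^2\Gamma(u))\ge\tfrac12 .$$

*Proof:* Let $q(u)=\frac12u^\top Au$ with $A$ symmetric. A call with directions $v,w$ ignores $q$ if $q$, $\partial_vq$, $\partial_wq$, and $\partial_v\partial_wq$ vanish at its point. Altogether these are at most $p^2/2<p(p+1)/2$ homogeneous linear conditions on $A$. Take a nonzero solution, and multiply it by a real number so that $\lambda_{\max}(A)=\|A\|=1$.

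Put $\nu=(1+\|Au\|^2)^{1/2}$, $\psi=q/\nu$, and $\tau=\|Au\|/\nu<1$. The derivatives of $\nu$ of orders one to three are bounded by $C$, and $\|\nabla\nu\|\le\tau$. Differentiating $q=\nu\psi$ along a unit vector $v$ gives

$$\begin{aligned}\nu\psi_v&=v^\top Au-\psi\nu_v,\\ \nu\psi_{vv}&=v^\top Av-2\psi_v\nu_v-\psi\nu_{vv},\\ \nu\psi_{vvv}&=-3\psi_{vv}\nu_v-3\psi_v\nu_{vv}-\psi\nu_{vvv}.\end{aligned}$$

So these derivatives of $\psi$ are bounded by $C$ wherever $|\psi|\le1$.

Fix a smooth nondecreasing function $\gamma$ that equals $z+400z^2$ near $z=0$ and is locally constant for $|z|\ge1/2$. Set $\Gamma=\gamma(\psi)$. It is a smooth multiple of $q$, and $|\Gamma|_j\le C$ for $j\le3$. If $|\Gamma|$ is small then so is $|\psi|$, and

$$\Gamma_{vv}=\psi_{vv}+800\psi_v^2+O(|\psi|).$$

If $\tau\le1/10$, choose $v$ with $Av=v$. Then $\Gamma_{vv}\ge(1-2\tau^2)\sqrt{1-\tau^2}-C|\psi|\ge0.9-C|\psi|$. If $\tau>1/10$, choose $v=Au/\|Au\|$. Then $\Gamma_{vv}\ge-3+8-C|\psi|$. It remains to take $\eta$ small. ∎

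**A nearly flat slab containing the sample points.** The sample points may be arbitrarily far apart. Nevertheless, they all lie in a slab of bounded width whose faces are almost flat.

**Lemma 4.2.** *Let $h$ exceed an absolute constant, and let at most $h^5$ points of $\mathbb R^h$ be given. There are smooth functions $s,t:\mathbb R^h\to\mathbb R$ with $|s|,|t|<1$ at these points, such that*

$$\|\nabla s\|^2=1+t/10\le2,\qquad|s|_2,\,|s|_3,\,|t|_1,\,|t|_2,\,|t|_3\le Ch^{-1/4}.$$

*Proof:* Let $\omega=h^{1/8}$, and let $\phi_1,\dots,\phi_h$ be independent and uniform on $[0,2\pi]$. Define

$$s(z)=\frac{\sqrt2}{\omega\sqrt h}\sum_{i=1}^h\sin(\omega z_i+\phi_i),\qquad t(z)=\frac{10}h\sum_{i=1}^h\cos(2\omega z_i+2\phi_i).$$

The identity and the bounds follow by differentiation. At a fixed point, Hoeffding's inequality bounds the probability of $|s|\ge1$ by $2e^{-\omega^2/4}$, and that of $|t|\ge1$ by $2e^{-h/200}$. A union bound shows that suitable phases exist. ∎

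**Several groups of calls.** Given constants $0<c_0\le1\le C_0$, we use the following notion.

**Definition 4.1.** *A pair $(F,G)$ of smooth functions of $\xi$ is $r$-admissible if $G\ge0$ and:*

- *$|F|_j,|G|_j\le C_0$ for $j=0,1,2$, and $|F|_3,|G|_3\le C_0\sqrt r$;*
- *at each $\xi$, either $G(\xi)\ge c_0$, or there is a unit vector $v$ with $\partial_v^2(F-\tau G)(\xi)\le-c_0$ for all $\tau\in[0,1]$.*

Thus $G$ marks the points at which $F$ may fail to have negative curvature. The constant pair $(0,1)$ is $1$-admissible.

**Proposition 4.1.** *There are absolute constants $c_0,C_0,h_0$ with the following property. Let $h\ge h_0$ and $1\le r\le h$ be integers, and let $\xi$ consist of $3h^2$ of the coordinates. Suppose that $r$ groups of $\mu=\lfloor h^4/8\rfloor$ scalar calls are presented in succession. One can construct smooth functions $F^0=0,F^1,\dots,F^r$ of $\xi$, with $F^j$ depending only on the first $j$ groups, and then an $r$-admissible pair $(F,G)$, such that:*

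*(i) every call in group $j$ ignores $F-F^{j-1}$;*

*(ii) $G$ vanishes near the point of every call.*

*Proof:* We construct functions $\hat F^j,\hat F,\hat G$ and then set $F(\xi)=\hat F(\sqrt r\,\xi)/r$, and likewise for the others. This rescaling turns scalar calls into scalar calls and preserves the Hessians. So we work with the rescaled calls, and aim for bounds $Cr$, $C\sqrt r$, $C$, $C$ on the derivatives of orders $0,1,2,3$.

*Construction.* Let $I_i=[-i,i]^2$. For $i=1,\dots,4$, fix a smooth $\chi_i:\mathbb R^2\to[0,1]$ equal to one on $I_i$ and supported in the interior of $I_{i+1}$. Put

$$\Psi(s,t)=-\chi_4(s,t)\int_0^s\!\!\int_0^{s'}\bigl(1-\chi_1(s'',t)\bigr)\,ds''\,ds'.$$

Then $\Psi=0$ on $I_1$, and $\partial_s^2\Psi=\chi_1-1\le0$ on $I_4$. Fix also a smooth $\alpha:\mathbb R\to[0,1]$ with $\alpha(0)=1$ and $\alpha=0$ on $[1,\infty)$.

Split the coordinates into $u\in\mathbb R^{h^2}$ and $z^1,\dots,z^{2h}\in\mathbb R^h$. Append $r$ empty groups of calls. After group $j$, for $j=1,\dots,2r$, choose $\Gamma_j(u)$ by Lemma 4.1 for the calls of that group. Choose $s_j(z^j)$ and $t_j(z^j)$ by Lemma 4.2 for the points of *all* calls so far. Define

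$$\Psi_j=\Psi(s_j,t_j),\qquad\kappa_j=\chi_3(s_j,t_j),\qquad\alpha_j=\alpha\Bigl(\sum_{i<j}\kappa_i\Bigr),$$

$$R_j=\alpha_j\,\chi_2(s_j,t_j)\,\bigl(\Gamma_j+s_j^2\Gamma_j^2\bigr).$$

With small absolute constants $\theta,\theta'>0$ to be chosen, set

$$\hat F^j=\sum_{i\le j}(\Psi_i-\theta R_i),\qquad\hat F=\hat F^{2r},\qquad\hat G=\theta'\sum_{j=r+1}^{2r}(1-\kappa_j).$$

*Consistency.* Near the point of a call in group $j$, we have $\Psi_i=0$ and $\kappa_i=1$ for all $i\ge j$. Hence $R_i=0$ there for $i>j$, and $\hat G=0$ there. The remaining term $R_j$ is a smooth multiple of $\Gamma_j$. This proves (i) and (ii).

*Derivative bounds.* The functions $\Psi_j$ and $\kappa_j$ are bounded by $C$, together with their first three derivatives, and different indices involve disjoint variables. This gives the required bounds for $\sum\Psi_j$ and for $\hat G/\theta'$.

On the support of $\alpha_j$ we have $\sum_{i<j}\kappa_i\le1$, and therefore

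$$\Bigl\|\nabla\sum_{i<j}\kappa_i\Bigr\|^2=\sum_{i<j}\|\nabla\kappa_i\|^2\le C\sum_{i<j}\kappa_i\le C.$$

Thus $|\alpha_j|_l\le C$ and $|R_j|_l\le C$ for $l\le3$. Near any point at most one $R_j$ is nonzero. Indeed, if $j$ is the first index with $(s_j,t_j)\in\operatorname{supp}\chi_2$, the earlier terms vanish nearby, and so do the later ones because $\kappa_j=1$ nearby. Hence $|\sum R_j|_l\le C$ for $l\le3$.

*Curvature.* Fix a point. If no pair $(s_j,t_j)$ lies in $I_4$, then $\hat G=\theta'r$, which is the first alternative in Definition 4.1. Otherwise let $j$ be the first index with $(s_j,t_j)\in I_4$. Then $\alpha_j=1$ nearby and $\|\nabla s_j\|^2\ge1/2$. For $v=\nabla s_j/\|\nabla s_j\|$, Lemma 4.2 gives

$$\partial_v^2\sum_i\Psi_i=(\chi_1(s_j,t_j)-1)\|\nabla s_j\|^2+O(h^{-1/4}).$$

If $(s_j,t_j)$ is not in the interior of $I_2$, it follows that

$$\partial_v^2\hat F\le-\tfrac12+C\theta+Ch^{-1/4}.$$

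If it is in the interior of $I_2$, then $\sum_iR_i=\Gamma_j+s_j^2\Gamma_j^2$ nearby, and there are two cases. When $|\Gamma_j|>\eta$, the bound $\partial_v^2(s_j^2)\ge1-Ch^{-1/4}$ gives

$$\partial_v^2\hat F\le-\theta\eta^2+Ch^{-1/4}.$$

When $|\Gamma_j|\le\eta$, take a unit vector $w$ in the $u$ variables with $\partial_w^2\Gamma_j\ge1/2$. Then

$$\partial_w^2\hat F\le-\theta(1+2s_j^2\Gamma_j)\,\partial_w^2\Gamma_j\le-\theta/4.$$

Choose first $\theta$ small and then $h_0$ large, so that all three bounds are below a negative absolute constant. Since $|\hat G|_2\le C\theta'$, a small $\theta'$ now gives the second alternative. ∎

## 5. A superharmonic construction in fixed dimension

Proposition 4.1 uses new coordinates for each group of calls. We now show how to repeat it any number of times in the same coordinates, with the help of a fixed number of extra variables $y\in\mathbb R^d$. We take $d=9$ or $d=33$, so constants depending on $d$ are absolute. The Laplacian in $y$ is denoted by $\mathcal L$.

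Set $a=d/2-7/6$ and $b=a-13/12$. The properties of these exponents that matter are

$$2a+2<d,\qquad b<a-1,\qquad 3b>2a. \tag{5}$$

**The potentials.** Let $K$ batches of $M$ points $y_{k,1},\dots,y_{k,M}\in\mathbb R^d$ be given, for $k=1,\dots,K$. Repetitions are allowed. Put $B=2^{b+2}+1$, and define $\delta\in(0,1)$ by $\delta^{-2a}=(B+3)M$. With $\rho_{k,i}(y)=\delta^2+\|y-y_{k,i}\|^2$, let

$$P_k=\frac1M\sum_i\rho_{k,i}^{-a},\qquad Q_k=\frac1M\sum_i\rho_{k,i}^{-a-1},$$

$$S_k=\sum_{l\le k}(k-l+1)^bP_l,\qquad E_k=\sum_{l\le k}(k-l+1)^bQ_l,$$

and $S_0=E_0=0$. The weight $(k-l+1)^b$ makes the influence of a batch grow with its age. From the definitions and Jensen's inequality,

$$S_{k-1}\le S_k-P_k\le2^bS_{k-1},\qquad S_k(y_{k,i})\ge B+3,\qquad Q_k\ge P_k^{1+1/a}. \tag{6}$$

Each $\rho=\rho_{k,i}$ satisfies $\mathcal L\rho^{-a}\le-2a(d-2a-2)\rho^{-a-1}$ and $\|\nabla^j\rho^{-a}\|\le C\rho^{-a-j/2}$ for $j\le3$. By (5) and the Cauchy–Schwarz inequality,

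$$\mathcal LS_k\le-cE_k,\qquad\|\nabla^2S_k\|\le CE_k,\qquad\|\nabla S_k\|^2\le CS_kE_k, \tag{7}$$

and

$$\|\nabla^jS_k\|\le CS_k\Bigl(\min_{l\le k,\,i}\rho_{l,i}\Bigr)^{-j/2}\le CS_k\delta^{-j},\qquad j\le3. \tag{8}$$

Fix a smooth, concave, nondecreasing function $\Phi$ with $\Phi'=1$ on $[0,B]$ and $\Phi=0$ on $[B+2,\infty)$. Define

$$U=\sum_{k=1}^K\Phi(S_k).$$

The $k$-th term is nonpositive and vanishes near every point of the first $k$ batches.

**Lemma 5.1.** *We have $\mathcal LU\le0$ everywhere. If $1\le S_k(y)\le B$, then at $y$*

$$\mathcal LU\le-c\sum_{l\le k}E_l\qquad\text{and}\qquad\sum_{l\le k}E_l\ge c.$$

*Proof:* By (7) and concavity,

$$\mathcal L\Phi(S_l)=\Phi'(S_l)\mathcal LS_l+\Phi''(S_l)\|\nabla S_l\|^2\le-c\,\Phi'(S_l)E_l\le0.$$

If $S_k\le B$, then $\Phi'(S_l)=1$ for all $l\le k$. This proves the first two claims. For the last one, exchanging sums and using (6) gives

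$$\sum_{l\le k}E_l=\sum_{j=1}^k\Bigl(\sum_{i\le j}i^b\Bigr)Q_{k-j+1}\ge\frac1{b+1}\sum_{j=1}^kj^{b+1}P_{k-j+1}^{1+1/a}.$$

Hölder's inequality gives

$$1\le S_k=\sum_{j=1}^kj^bP_{k-j+1}\le\Bigl(\sum_{j=1}^kj^{b+1}P_{k-j+1}^{1+1/a}\Bigr)^{\frac a{a+1}}\Bigl(\sum_{j=1}^\infty j^{b-a}\Bigr)^{\frac1{a+1}}.$$

The last series converges by (5). ∎

The next lemma shows that the third derivative does not grow with the number of batches.

**Lemma 5.2.** *We have $|U|_0\le CK$ and $|U|_3\le C\delta^{-3}$.*

*Proof:* The first bound is clear. Fix $y$, and let $k^*\ge0$ be the last index with $S_{k^*}(y)\le B+2$. The terms with $k>k^*$ vanish near $y$. If $l\le k\le k^*$, then

$$M^{-1}(k^*-l+1)^b\rho_{l,i}(y)^{-a}\le S_{k^*}(y)\le B+2,$$

so $\rho_{l,i}(y)\ge\delta^2(k^*-k+1)^{b/a}$. By (8) and the chain rule,

$$\|\nabla^3U(y)\|\le C\delta^{-3}\sum_{k=1}^{k^*}(k^*-k+1)^{-3b/(2a)}.$$

This sum is bounded by (5). ∎

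**Filling the flat regions.** The term $\Phi(S_k)$ is constant near the new batch, so it supplies no curvature there. We insert an admissible pair in that region.

Fix smooth functions $\beta,\zeta:\mathbb R\to[0,1]$ with $\beta=1$ on $(-\infty,1]$, $\beta=0$ on $[2,\infty)$, $\zeta=0$ on $(-\infty,B-1]$, and $\zeta=1$ on $[B,\infty)$. Given $r$-admissible pairs $(F_k,G_k)$, define $V_k=S_k^{-1/a}$ and

$$W_k(\xi,y)=\beta(S_{k-1}(y))\,\zeta(S_k(y))\,\bigl(F_k(\xi)-G_k(\xi)V_k(y)\bigr).$$

For a constant $\vartheta>0$, let $f_0=0$ and

$$f_k=\sum_{l\le k}\bigl(\Phi(S_l)+\vartheta W_l\bigr). \tag{9}$$

By (6), whenever $y$ is sufficiently near a point of batch $k$,

$$f_K=f_k=f_{k-1}+\vartheta\,\beta(S_{k-1})\,(F_k-G_kV_k). \tag{10}$$

**Proposition 5.1.** *There is an absolute constant $\vartheta>0$ such that, for any batches and any $r$-admissible pairs,*

$$|f_K|_0\le CK,\qquad|f_K|_3\le C\bigl(\sqrt r+M^{3/(2a)}\bigr).$$

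*Moreover, $\lambda_{\min}(\nabla^2f_K(\xi,y))\le-c$ for every $\xi$ and every $y$ belonging to a batch.*

*Proof:* The support of $W_k$ lies in the set where $S_{k-1}\le2$ and $S_k\ge B-1$. These closed sets are pairwise disjoint, so at most one $W_k$ is nonzero near any point. On the $k$-th set we have $V_k\le1$. By (8), the factors of $W_k$ that depend on $y$ have $j$-th derivatives bounded there by $C\delta^{-j}$. Lemma 5.2 and $\delta^{-3}\le CM^{3/(2a)}$ now give both norm bounds.

We next record some properties of $V_k$ on the same set. There, (6) gives $S_k-P_k\le2^{b+1}\le S_k/2$, and hence

$$\Lambda_k:=E_kS_k^{-1-1/a}\ge(P_k/S_k)^{1+1/a}\ge1/4.$$

The function $S\mapsto S^{-1/a}$ is convex and decreasing, so (7) yields

$$\mathcal LV_k\ge c\Lambda_k,\qquad\|\nabla V_k\|^2\le C\Lambda_k. \tag{11}$$

Now let $y$ belong to a batch, and let $k$ be the first index with $S_k(y)\ge B$. At $y$, the factor $\zeta(S_k)$ equals one and its derivatives vanish. The terms $W_l$ with $l>k$ vanish nearby.

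*Case 1: $S_{k-1}(y)\le1$.* The terms $W_l$ with $l<k$ also vanish nearby, and $\beta(S_{k-1})$ equals one with vanishing derivatives. Thus $f_K$ has the same Hessian at $(\xi,y)$ as $U+\vartheta(F_k-G_kV_k)$.

If $G_k(\xi)\ge c_0$, then Lemma 5.1 and (11) give $\mathcal Lf_K\le-c\vartheta$, and we use $\lambda_{\min}(\nabla^2f_K)\le\mathcal Lf_K/d$. Otherwise Definition 4.1, with $\tau=V_k(y)$, gives a direction in the $\xi$ variables with curvature at most $-c_0\vartheta$.

*Case 2: $1<S_{k-1}(y)<B$.* Put $\mathcal E=\sum_{l<k}E_l(y)$. By Lemma 5.1, $\mathcal LU\le-c\mathcal E$ and $\mathcal E\ge c$. We claim that the one term $W_l$ whose support contains the point, if there is one, satisfies $\mathcal LW_l\le C\mathcal E$.

If $l<k$, then $S_{l-1}\le2$ and $B-1\le S_l<B$. For fixed $\xi$, the term $W_l$ is a function of $(S_{l-1},S_l)$ with bounded first and second derivatives in this range. The claim follows from (7).

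If $l=k$, write $\tilde\beta=\beta(S_{k-1})$. Since $(\beta')^2\le C\beta$, (7) gives $|\mathcal L\tilde\beta|\le C\mathcal E$ and $\|\nabla\tilde\beta\|^2\le C\tilde\beta\mathcal E$. Using (11) and $0\le G_k\le C_0$, we obtain

$$\begin{aligned}\mathcal LW_k&=(F_k-G_kV_k)\,\mathcal L\tilde\beta-G_k\bigl(2\nabla\tilde\beta^\top\nabla V_k+\tilde\beta\,\mathcal LV_k\bigr)\\&\le C\mathcal E+G_k\Bigl(C\sqrt{\tilde\beta\Lambda_k\,\mathcal E}-c\,\tilde\beta\Lambda_k\Bigr)\le C\mathcal E.\end{aligned}$$

This proves the claim. Hence $\mathcal Lf_K\le(-c+C\vartheta)\mathcal E$, which is below a negative absolute constant once $\vartheta$ is fixed small enough. ∎

## 6. Optimal complexity for second-order critical points

We begin with algorithms that receive all derivatives.

**Theorem 6.1.** *There are absolute constants $c,T_0>0$ such that the following holds for all $n\ge9$ and $T\ge T_0$. For every deterministic algorithm using local calls, there is a smooth $f\in\mathcal F$ with $\lambda_{\min}(\nabla^2f)<-\epsilon$ at each of its first $\lceil cT\rceil$ calls.*

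*Proof:* Use Section 5 with $d=9$, $M=r=1$, and $(F_k,G_k)=(0,1)$. The functions depend only on the first nine coordinates $y$. When the algorithm makes its $k$-th call, take the $y$ component of its point as batch $k$, and answer according to $f_k$. By (10), all $K$ answers are correct for $f_K$. Proposition 5.1 gives (2) with $N=K$. Apply Lemma 2.1 with $K=\lfloor T/C_1\rfloor$. ∎

We now prove the main lower bound.

**Theorem 6.2.** *There are absolute constants $c,T_0>0$ such that the following holds for all $n\ge9$ and $T\ge T_0$. For every deterministic algorithm using scalar calls, there is a smooth $f\in\mathcal F$ with $\lambda_{\min}(\nabla^2f)<-\epsilon$ at each of its first $\lceil cn^2T\rceil$ calls.*

*Proof:* For $n$ below any fixed absolute constant, this follows from Theorem 6.1 by decreasing $c$. We may therefore assume that $h=\lfloor\sqrt{(n-33)/3}\rfloor\ge h_0$ and that $\mu=\lfloor h^4/8\rfloor\ge cn^2$. Use coordinates $\xi\in\mathbb R^{3h^2}$ and $y\in\mathbb R^{33}$. Our functions do not depend on the remaining coordinates. We establish (2) with $N=Kr\mu$ in two situations.

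First let $K=1$ and $r\le h$. Divide the calls into groups of $\mu$, and answer group $j$ according to the function $F^{j-1}$ of Proposition 4.1. By (i), the answers are correct for $F$. By (ii) and admissibility, $\lambda_{\min}(\nabla^2F)\le-c_0$ at every call. So $\hat f=F$ satisfies (2).

Next let $r=h$, with $K$ arbitrary. Divide the calls into $K$ blocks, each consisting of $h$ groups of $\mu$ calls. During block $k$, run Proposition 4.1 afresh, obtaining functions $F_k^j$. Answer group $j$ of this block according to

$$f_{k-1}+\vartheta\,\beta(S_{k-1})\,F_k^{j-1}. \tag{12}$$

This function depends only on earlier groups. At the end of the block, let $(F_k,G_k)$ be the resulting admissible pair. Take the $y$ components of the block's $M=h\mu$ points as batch $k$, and define $f_k$ by (9).

Near the point of a call in block $k$ we have $G_k=0$. By (10), the difference between $f_K$ and (12) is there $\vartheta\beta(S_{k-1})(F_k-F_k^{j-1})$, which the call ignores. Thus every answer is correct for $f_K$. Since $a=46/3>15$ and $M\le h^5$, we have $M^{3/(2a)}\le\sqrt h$. Proposition 5.1 therefore gives (2) for $\hat f=f_K$.

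Finally, let $C_1$ be a constant for which Lemma 2.1 applies in both situations, and assume $T\ge C_1$. If $T<C_1h$, take $K=1$ and $r=\lfloor T/C_1\rfloor$. Otherwise take $r=h$ and $K=\lfloor T/(C_1h)\rfloor$. In either case $T/(2C_1)\le Kr\le T/C_1$, and so $N=Kr\mu\ge cn^2T$. ∎

Combining the bounds gives the complete result.

**Theorem 6.3.** *Let $n\ge9$, $L^2D/\epsilon^3\ge T_0$, and $\epsilon^2/L\le\epsilon_g\le+\infty$. Up to absolute constant factors, the least worst-case number of evaluations with which a deterministic algorithm can achieve (1) on $\mathcal F$ is as follows.*

| Information per evaluation | Number of evaluations |
|---|---|
| Function value | $n^2L^2D\,\epsilon^{-3}$ |
| Value and gradient, with or without one Hessian-vector product | $nL^2D\,\epsilon^{-3}$ |
| Value, gradient, and Hessian | $L^2D\,\epsilon^{-3}$ |

*In particular, for $\epsilon\le L$ these are the optimal costs of reaching $\sigma(x)\le\epsilon$.*

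*Proof:* The lower bounds in the first two rows follow from Theorem 6.2, since an evaluation in the second row can be simulated by $2n+1$ scalar calls. The third follows from Theorem 6.1.

The first upper bound is Theorem 3.1, whose proof uses only (3) about $g_k$ and $H_k$. Exact derivatives satisfy (3). So does the exact gradient together with the symmetrized forward-difference Hessian with step $\Delta/n$, which costs $n+1$ gradients. ∎

**Remark 6.1.** *With $\epsilon=\sqrt{L\epsilon_g}$, the first row becomes $n^2\sqrt L\,D\,\epsilon_g^{-3/2}$. The gradient condition alone can be met at a leading cost of $n^{3/2}\sqrt L\,D\,\epsilon_g^{-3/2}$ values [7]. Thus the second-order guarantee, which cubic regularization provides at no extra cost when Hessians are available [12], costs a deterministic derivative-free method an additional power of $n$.*

**Remark 6.2.** *The theorems concern deterministic algorithms, as does [6]. Under an additional Lipschitz bound on the gradient, randomized methods achieve nearly linear dependence on $n$, with a larger power of $1/\epsilon$ [17]. We make no claim about the optimal randomized cost.*

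## 7. Small dimensions

The inequalities (5) force $d>8$. We finish by showing that a threshold of about this size is inherent in Theorems 6.1 and 6.2. The argument adapts the trapping idea of Bubeck and Mikulincer [3] and Hollender and Zampetakis [10], using summable quadratic penalties as in the Borwein–Preiss variational principle.

**Proposition 7.1.** *If $2\le n\le6$ and $T\ge1$, then a point with $\lambda_{\min}(\nabla^2f)\ge-\epsilon$ can be found deterministically with $O(T^{(n-1)/6})=o(T)$ function values.*

*Proof:* Rescale so that $L=\epsilon=1$ and $D=T$. We maintain a cube $X_i$ of side $\ell_i=6\sqrt T\,2^{-i}$, a point $x_i\in X_i$, and a function $\varphi_i$ equal to $f$ plus a known quadratic, such that

$$\varphi_i(x_i)<\min_{\partial X_i}\varphi_i. \tag{13}$$

This holds initially for $\varphi_0=f+\|x\|^2/8$, with $X_0$ centered at $x_0=0$.

Cut $X_i$ into $6^n$ equal cells, and let $Z$ be the union of their boundaries. Put $w_i=2^{-i/2}/30$, and define $\Delta_i$ by $3\Delta_i^3=w_i(\ell_i/6)^2$. Cover $Z$ by balls of radius $\Delta_i$, and build the model of Section 3 on each. By (4), this locates a point of $Z$ minimizing $\varphi_i$ over $Z$ to within $2\Delta_i^3$. Let $x_{i+1}$ be the better of this point and $x_i$, and set

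$$\varphi_{i+1}(x)=\varphi_i(x)+w_i\|x-x_{i+1}\|^2.$$

Choose a cube $X_{i+1}\ni x_{i+1}$ made of $3^n$ cells, each facet of which either lies in $\partial X_i$ or is at distance at least $\ell_i/6$ from $x_{i+1}$. Inequality (13) is inherited on facets of the first kind. On the others, the new penalty is at least $3\Delta_i^3$, which enforces it.

Stop when $X_i$ has diameter at most $1/2$. By (13), $\varphi_i$ has a local minimizer inside $X_i$. There $\nabla^2f\succeq-\frac12I$, because $\frac14+2\sum w_j\le\frac12$. Hence $\nabla^2f(x_i)\succeq-I$.

There are $O(\log(2T))$ stages. Stage $i$ costs $O(1+(\ell_i/\Delta_i)^{n-1})=O(1+(2^{-i}T)^{(n-1)/6})$ values, and summing gives the bound. ∎

The smallest dimension in which Theorem 6.1 holds is therefore seven, eight, or nine. We do not know which.

## References

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang, *Balancing gradient and Hessian queries in non-convex optimization*, arXiv:2510.20786.

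[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, *Second-order information in non-convex stochastic optimization: Power and limitations*, in Conference on Learning Theory, 2020, pp. 242–299.

[3] S. Bubeck and D. Mikulincer, *How to trap a gradient flow*, in Conference on Learning Theory, 2020.

[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Complexity bounds for second-order optimality in unconstrained optimization*, J. Complexity, 28 (2012), pp. 93–108.

[5] Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin, *Matching complexity for second-order stationary point with sample reuse*, arXiv:2610.16832.

[6] A. R. Conn, K. Scheinberg, and L. N. Vicente, *Global convergence of general derivative-free trust-region algorithms to first and second order critical points*, Preprint 06–49, Universidade de Coimbra, 2006; SIAM J. Optim., 20 (2009), pp. 387–415.

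[7] N. Doikov and G. N. Grapiglia, *First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians*, J. Sci. Comput., 103 (2025).

[8] R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal, *A practical randomized trust-region method to escape saddle points in high dimension*, arXiv:2603.15494.

[9] S. Gratton, C. W. Royer, and L. N. Vicente, *A second-order globally convergent direct-search method and its worst-case complexity*, Optimization, 65 (2016), pp. 1105–1128.

[10] A. Hollender and M. Zampetakis, *The computational complexity of finding stationary points in non-convex optimization*, in Conference on Learning Theory, 2023.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

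[13] W. Ou, A. Paudice, and X. Wang, *Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization*, arXiv:2612.42959.

[14] M. J. D. Powell, *The NEWUOA software for unconstrained optimization without derivatives*, in Large-Scale Nonlinear Optimization, Springer, New York, 2006, pp. 255–297.

[15] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim., 3 (1993), pp. 60–80.

[16] Y. Xia and X.-T. Yuan, *On global joint lower bounds in zeroth-order nonconvex optimization*, arXiv:2610.19652.

[17] H. Zhang, H. Xiong, and B. Gu, *Zeroth-order negative curvature finding: Escaping saddle points without gradients*, in Advances in Neural Information Processing Systems 35, 2022.

[18] H. Zhou, C. Liu, and T. Suzuki, *Gradient descent is optimal for nonconvex optimization when $d\ge7$*, arXiv:2612.39689.
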